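# Tight Bounds for Unsupervised Basis Function Adaptation under Independent Transition Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Barker and Ras showed that a fixed policy can be evaluated using a state aggregation architecture built from visit frequencies alone. With $S$ states their guarantee uses order $\sqrt S\ln S\log_2S$ cells. It assumes nearly deterministic behaviour and a uniform prior on transitions. They suggested that the bound might be tightened and the prior generalised.

We determine how far both are possible when the successors of different states are independent and each candidate successor has prior probability at most $1/w$. For sufficiently small noise and fixed Bellman error, the worst-case size of a reward-independent linear architecture is $\Theta(S/\sqrt w)$. If the only noise is a restart at one fixed state, it is $\Theta(\sqrt S+S/w)$. Moreover, with rare restarts and random rewards, *every* such prior requires size $\Omega(w/\sqrt S)$, and this is attained when restarts go to a fixed state. For the uniform prior ($w=S$) all three bounds are of order $\sqrt S$.

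The proofs rest on two sharp extensions of the birthday problem, which need no reversibility or mixing. A Markov chain with transition probabilities at most $1/w$ repeats a state within $O(\sqrt S+S/w)$ expected steps, and the corresponding random mapping has $O(S/\sqrt w)$ cyclic states in expectation.

**Keywords:** reinforcement learning, basis function adaptation, lower bounds, random mappings, birthday problem

## 1 Introduction

A reinforcement learning (RL) algorithm facing a large state space must approximate its value function (VF), and it may try to learn the approximation architecture as well. *Unsupervised* methods do this without consulting rewards [3]. Barker and Ras [1] introduced one such method, PASA, which repeatedly halves the most visited cells of a partition. Their analysis uses the fact that a nearly deterministic agent spends most of its time on the cycles of a mapping. Under a uniform prior these cycles contain few states, and order $\sqrt S\ln S\log_2S$ cells suffice. The journal version [2] gives the same bound.

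A uniform prior treats every state as an equally plausible successor of every other, which excludes any local or modular structure. Our aim is to find what remains of the guarantee when each successor is merely uncertain among at least $w$ possibilities. The table gives the orders of the required architecture size, for independent successors, small noise and fixed accuracy.

| Noise | Necessary under every prior | Necessary under some prior, sufficient under all |
|---|---|---|
| Arbitrary (lower bounds use uniform restarts) | $w/\sqrt S$ | $S/\sqrt w$ |
| Restart at one fixed state | $w/\sqrt S$ (attained) | $\sqrt S+S/w$ |

The lower bounds use random rewards. They cover all reward-independent linear architectures, even those chosen with full knowledge of the transitions. They also cover cell-halving rules which do consult rewards. Below a small constant multiple of the threshold, such methods score hardly better than the estimate zero. The upper bounds are attained by giving the most visited states their own cells. PASA, given accurate frequencies, attains them within a factor of order $\log_2S$.

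The main difficulty is to control mappings whose values have arbitrary, differing laws. For uniform mappings the order $\sqrt S$ of orbit lengths and of the number of cyclic states is classical [4]. There are extensions to a common non-uniform law [5] and to exchangeable in-degrees [6]. Kim, Montenegro, Peres and Tetali [7] proved a birthday bound for Markov chains, which requires a uniform stationary distribution and depends on mixing. Recent results on non-backtracking walks [8, 9] use the structure of an undirected graph and are not comparable with ours.

We know of no earlier sharp bound depending only on the size of the transition probabilities. Our orbit bound can be viewed as a probabilistic counterpart of the Chvátal–Szemerédi theorem [10] that a digraph with minimum out-degree $w$ has a cycle of length $O(S/w)$. For $w\le\sqrt S$, we show that a random walk closes a cycle within that order of steps.

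## 2 Priors and architectures

### 2.1 Formal setting

There are $S\ge2$ states, labelled $1,\dots,S$, and $A$ actions. The policy $\pi$ is fixed in advance, and in each state takes a preferred action with probability at least $1-\delta$. The transition function is $P=(1-\delta)P_1+\delta P_2$, where $P_1$ is deterministic. Rewards satisfy $|R|\le R_{\mathrm m}$, and $\gamma\in[0,1)$ is the discount factor. As in [1], an estimate $\hat Q$ has score

$$L=\sum_i\psi_i\sum_a\big(T\hat Q(i,a)-\hat Q(i,a)\big)^2,\qquad T\hat Q=R+\gamma P^\pi\hat Q .$$

Here $\psi$ is a stationary distribution of the agent's state, and $P^\pi$ is the transition matrix on state-action pairs.

Let $f(i)$ be the successor of $i$ under $P_1$ and the preferred action. **We assume that $f(1),\dots,f(S)$ are independent under the prior.** Put

$$p(i,y)=\Pr(f(i)=y),\qquad m(y)=\max_ip(i,y),\qquad\Lambda=\sum_ym(y).$$

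For an integer $1\le w\le S$, the prior has *width* $w$ if $p(i,y)\le1/w$ for all $i,y$. In that case $1\le\Lambda\le S/w$. Width $S$ is the uniform case of [1]. We write

$$D=\sqrt S+S/w.$$

The *orbit* $i,f(i),f^2(i),\dots$ contains $\tau(i)$ distinct states and ends in a cycle of length $\ell(i)$. The set of all states on cycles is $\mathcal C$, and $C=|\mathcal C|$. The sum of the $X$ largest entries of $\psi$ is $\Psi_X$. The letter $K$ denotes an absolute constant which may change between occurrences.

We say that the noise consists of *restarts* if $\pi$ is deterministic, $\delta>0$, and $P_2(\cdot|i,a)=\sigma$ for a fixed distribution $\sigma$. This is a special case of the noise allowed in [1].

### 2.2 Details of the architectures

For upper bounds we use two partitions of the states into $X$ cells. (If $X\ge S$, every state receives its own cell.)

* The *frequency partition* makes singletons of the $X-1$ states with largest $\psi_i$, and puts the rest in one cell.
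* A *PASA partition* starts from $B$ cells and makes $X-B$ splits. Each split halves, as evenly as possible, a non-singleton cell whose $\psi$-mass is within $\vartheta$ of the largest mass of any non-singleton cell. The tolerance $\vartheta$ absorbs PASA's threshold and its estimation error.

The estimate associated with a partition is the usual aggregated fixed point. For each action, its value on a cell is a weighted average of $T\hat Q$ over that cell. Any fixed weights may be used. We are concerned with the size of the architecture, and not with the sampling needed to learn it.

For lower bounds we allow much more. A *method of size $X$* is given $P$ and $\pi$. It lists at most $4^X$ linear spaces of functions on state-action pairs, each of dimension at most $XA$. It is then given $R$, and may return any member of any listed space. It may use randomness independent of $R$.

A list of length one already covers every unsupervised choice of $X$ cells, or of $X$ basis functions per action. Longer lists cover every rule, supervised or not, for choosing which of PASA's cells to halve. Indeed, for a given initial partition the result is described by a forest of full binary trees with $2X-B$ nodes, and such a forest is encoded by one bit per node.

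### 2.3 Some basic properties

Two lemmas relate $L$ to the concentration of $\psi$. The first is a quantitative form of the argument in [1, 2].

**Lemma 1.** Suppose a set of at most $n$ states has $\psi$-mass at least $1-\beta$. Then $L\le12A\beta R_{\mathrm m}^2/(1-\gamma)^2$ for the frequency partition with $X\ge n+1$. The same holds for any PASA partition with $X-B\ge n\lceil\log_2S\rceil/\beta$ and $\vartheta\le\beta/n$.

*Proof.* The aggregated Bellman operator is a contraction in the supremum norm. Its fixed point satisfies $|\hat Q|,|T\hat Q|\le R_{\mathrm m}/(1-\gamma)$ and has zero Bellman error on singletons. It therefore suffices to show that non-singleton cells have total mass at most $3\beta$. This is immediate for the frequency partition.

Suppose PASA leaves $y$ in a non-singleton cell. Then every cell that was split had mass at least $\psi_y-\vartheta$. Split cells at the same depth are disjoint, and there are at most $\lceil\log_2S\rceil$ depths. Hence $(X-B)(\psi_y-\vartheta)\le\lceil\log_2S\rceil$, so $\psi_y\le2\beta/n$. Such states have total mass at most $2\beta$ inside the given set and $\beta$ outside it. ∎

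By *random rewards* we mean that the $R(i,a)$ are independent uniform signs, independent of $P$. The estimate $\hat Q=0$ then scores exactly $A$.

**Lemma 2.** With random rewards, every method of size $X$ satisfies
$$\Pr\big(L<(1-\epsilon)A\big)\le16\,\mathrm E(\Psi_X)/\epsilon .$$

*Proof.* Condition on $P$ and the list. Let $v(i,a)=\sqrt{\psi_i}R(i,a)$, so that $\|v\|^2=A$. Let $\Pi_k$ be the orthogonal projection onto the image of the $k$th space under $\hat Q\mapsto\sqrt\psi\,(I-\gamma P^\pi)\hat Q$. The best available score is $A-\max_k\|\Pi_kv\|^2$.

Write $v=v'+v''$, where $v'$ is the part supported on the $X$ heaviest states. Then $\|v'\|^2=A\Psi_X$, and each squared entry of $v''$ is at most $\lambda=\Psi_X/X$. We linearise using an independent standard Gaussian vector $g$, as in [11]. Since $\cosh t\le e^{t^2/2}$,

$$\mathrm E\,e^{\|\Pi_kv''\|^2/(4\lambda)}=\mathrm E\,e^{\langle\Pi_kg,v''\rangle/\sqrt{2\lambda}}\le\mathrm E\,e^{\|\Pi_kg\|^2/4}\le2^{XA/2}.$$

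Summing over $k$ and applying Jensen's inequality gives

$$\mathrm E\max_k\|\Pi_kv''\|^2\le4\lambda\big(X\ln4+\tfrac12XA\ln2\big)\le7A\Psi_X .$$

Thus $\mathrm E\max_k\|\Pi_kv\|^2\le2A\Psi_X+14A\Psi_X$. Remove the conditioning and apply Markov's inequality. ∎

## 3 Results regarding cycles and Bellman error

### 3.1 The length of an orbit

Until its first repetition, an orbit has the law of the Markov chain with matrix $p$. We count repetitions by the second moment method, as in [7], and weight them, as is done for intersections of independent chains in [12]. The new step is to obtain the necessary Green function estimates without reversibility or mixing. They come from the following lemma, which says that the Green function without its first two terms is nearly positive semidefinite.

For a symmetric matrix $Y$, write $Y=Y_+-Y_-$ for its spectral positive and negative parts, and $|Y|=Y_++Y_-$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

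**Lemma 3.** Let $M$ be a real square matrix with $\|M\|<1$. Put $W=\sum_{t\ge2}M^t$ and $Y=(W+W^\top)/2$. Then $\operatorname{tr}Y_-\le12\|M\|_F^2$.

*Proof.* Let $G=(I-M)^{-1}$. For $v=(I-M)u$,
$$2\langle v,Gv\rangle-\|v\|^2=\|u\|^2-\|Mu\|^2\ge0 .$$
Since $W=G-I-M$, every eigenvalue of $Y$ is at least $-3/2$.

Split the singular value decomposition as $M=M_0+M_1$, where $M_1$ carries the $k$ singular values exceeding $1/2$. Then $k\le4\|M_1\|_F^2$. Put $G_0=(I-M_0)^{-1}$ and $W_0=M_0G_0M_0$. As $\|G_0\|\le2$, the trace norm of $W_0$ is at most $2\|M_0\|_F^2$.

The matrix $W-W_0=GM_1G_0-M_1$ has rank at most $2k$. On its kernel the quadratic forms of $Y$ and $W_0$ agree. The compression of $Y$ to this kernel therefore has trace norm at most $2\|M_0\|_F^2$. By Cauchy interlacing,
$$\operatorname{tr}Y_-\le\tfrac32\cdot2k+2\|M_0\|_F^2\le12\|M\|_F^2. \qquad\blacksquare$$

**Theorem 4.** For every stochastic matrix $p$, every state $i_0$ and every $t\ge0$,
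$$\Pr(\tau(i_0)>t)\le2\exp\left(-\frac{t}{K(\sqrt S+\Lambda)}\right).$$
In particular, $\mathrm E(\tau(i_0))\le KD$ under any prior of width $w$.

*Proof.* Let $\xi_0=i_0,\xi_1,\dots$ be the chain with matrix $p$. Its first repetition time has the law of $\tau(i_0)$. Set $N=1000(\sqrt S+\Lambda)$ and $z=1-1/N$. Let $\zeta$ be an independent time with $\Pr(\zeta\ge t)=z^t$ for integers $t\ge0$.

*Step 1: normalisation.* Let $\nu_y=\sum_{t\ge0}z^tp^t(i_0,y)$, and discard the unreachable states, for which $\nu_y=0$. Then $\sum_y\nu_y=N$ and $z\nu p\le\nu$. Define

$$M_{iy}=z\sqrt{\nu_i/\nu_y}\;p(i,y).$$

Jensen's inequality gives $\|Mv\|^2\le z^2\sum_y(\nu p)_yv_y^2/\nu_y\le z\|v\|^2$. Also $\|M\|_F^2\le\sum_ym(y)z^2(\nu p)_y/\nu_y\le\Lambda$. With $W$ and $Y$ as in Lemma 3, it follows that

$$\|Y\|\le(1-\sqrt z)^{-1}\le2N,\qquad\operatorname{tr}Y_-\le12\Lambda .$$

*Step 2: Green function estimates.* Let $d_i=|Y|_{ii}$. We use the Cauchy–Schwarz inequality in the form

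$$\langle u,Yv\rangle^2\le\langle u,|Y|u\rangle\,\langle v,|Y|v\rangle.\tag{1}$$

The vector $\phi=\sqrt\nu$ satisfies $M\phi=z\phi$, so $W\phi=z^2N\phi$. As $W$ has non-negative entries, $(Y\phi)_i\ge z^2N\phi_i/2$. Applying (1) to the $i$th unit vector and $\phi$ gives $z^4N^2\nu_i/4\le2N^2d_i$. Hence

$$\nu_i\le10\,d_i.\tag{2}$$

Let $U$ be the set of states with $(Y_-)_{ii}\le d_i/4$ and $m(i)\le\nu_i/10$. By (2), its complement has $\nu$-mass at most $40\operatorname{tr}Y_-+10\Lambda\le490\Lambda$. So $\nu(U)\ge N/2$.

Put $H=M+W$. We claim that for $i,y\in U$,

$$H_{ii}\ge d_i/2,\qquad H_{iy}\le3\sqrt{d_id_y},\qquad(H^2)_{ii}\le3Nd_i.\tag{3}$$

For the first, $H_{ii}\ge Y_{ii}=d_i-2(Y_-)_{ii}$. For the second, $W_{iy}\le2Y_{iy}\le2\sqrt{d_id_y}$ by (1), while $M_{iy}\le\sqrt{\nu_i\nu_y}/10\le\sqrt{d_id_y}$ by (2). For the third, $H^2\le W^2+2W$ entrywise, $W_{ii}\le d_i$, and
$$(W^2)_{ii}=\sum_yW_{iy}W_{yi}\le\sum_yY_{iy}^2=(Y^2)_{ii}\le2Nd_i .$$

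*Step 3: counting repetitions.* Define
$$Z=\sum_{0\le s<t\le\zeta}\frac{I_{\{\xi_s=\xi_t\in U\}}}{d_{\xi_s}},\qquad \bar H=\sum_{t\ge1}z^tp^t .$$
The row sums of $\bar H$ are at most $N$. Since $H_{iy}=\sqrt{\nu_i/\nu_y}\,\bar H_{iy}$, we have $\bar H_{ii}=H_{ii}$ and $\bar H_{iy}\bar H_{yi}=H_{iy}H_{yi}$.

The expected number of tuples $t_1<\dots<t_k\le\zeta$ at which the chain visits $i_1,\dots,i_k$ is $\nu_{i_1}\bar H_{i_1i_2}\cdots\bar H_{i_{k-1}i_k}$. Therefore
$$\mathrm E(Z)=\sum_{i\in U}\nu_iH_{ii}/d_i\ge N/4 .$$

Expand $Z^2$ according to the number of distinct times involved, and use (2) and (3). Terms with two times contribute $\sum_{i\in U}\nu_iH_{ii}/d_i^2\le30S$. Terms with three contribute $6\sum_{i\in U}\nu_iH_{ii}^2/d_i^2\le54N$. Terms with four follow one of the patterns $iiyy$, $iyiy$, $iyyi$, where $i=y$ is allowed. They contribute

$$2\sum_{i,y\in U}\frac{\nu_i}{d_id_y}\Big(\bar H_{ii}\bar H_{iy}\bar H_{yy}+\bar H_{iy}\bar H_{yi}\bar H_{iy}+\bar H_{iy}\bar H_{yy}\bar H_{yi}\Big)\le2\sum_{i\in U}\nu_i\Big(9N+9N+\frac{3(H^2)_{ii}}{d_i}\Big)\le54N^2 .$$

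So $\mathrm E(Z^2)\le55N^2$, and $\Pr(Z>0)\ge\mathrm E(Z)^2/\mathrm E(Z^2)\ge1/880$.

Finally, $\Pr(\zeta\ge\lceil8N\rceil)\le e^{-8}$. From any starting state the chain therefore repeats within $\lceil8N\rceil$ steps with probability at least $1/880-e^{-8}>1/2000$. Applying this to successive intervals of that length proves the theorem. ∎

### 3.2 The number of cyclic states

Noise can carry the agent from one cycle to another, so we must also bound the cycles collectively. We use a switching argument. If $\mathcal C$ is large, many pairs of cyclic states could have had a common successor. Redirecting such a pair creates a branch point, and a forest has room for only a limited total weight of branch points.

**Theorem 5.** For every stochastic matrix $p$, $\mathrm E(C)\le84\sqrt{S\Lambda}$. In particular, $\mathrm E(C)\le84\,S/\sqrt w$ under any prior of width $w$.

*Proof. Step 1: reduction to bounded column sums.* The row vector $u=\sum_{t\ge0}2^{-t}\mathbf 1p^t$ has entries at least $1$, has total $2S$, and satisfies $up\le2u$. Replace each state $y$ by $k_y=\lceil u_y\rceil\le2u_y$ copies. Let each copy of $i$ choose each copy of $y$ with probability $p(i,y)/k_y$.

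The new matrix has at most $3S$ states, the same $\Lambda$, and column sums $(kp)_y/k_y\le4$. Each possible cycle of the old system lifts to cycles of the same length and the same total probability. Since $\mathrm E(C)$ is the sum over possible cycles of length times probability, it does not decrease. As $3\cdot2320<84^2$, it suffices to prove $\mathrm E(C)^2\le2320\,S\Lambda$ when all column sums are at most $4$.

*Step 2: pairs of cyclic states.* Define
$$\mu_y=I_{\{|f^{-1}(y)|\le9\}}\sum_{i\in\mathcal C}p(i,y).$$
Condition on the presence of a particular cycle through $i$. At most one state of that cycle maps to $y$, and the values of $f$ off the cycle retain their laws. So $|f^{-1}(y)|$ has conditional mean at most $5$, and is at most $9$ with conditional probability at least $1/2$. Hence $\mathrm E\sum_y\mu_y\ge\mathrm E(C)/2$.

By Cauchy–Schwarz, and because $\sum_{i,y}p(i,y)^2\le4\Lambda$,

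$$\frac{\mathrm E(C)^2}{4S}\le\mathrm E\sum_y\mu_y^2\le4\Lambda+\Gamma,\tag{4}$$

where, summing over ordered pairs,
$$\Gamma=\sum_y\sum_{i\ne j}p(i,y)p(j,y)\Pr\big(i,j\in\mathcal C,\ |f^{-1}(y)|\le9\big).$$

*Step 3: switching.* For $i\ne j$, let $V_{ij}$ be the set of states whose orbit reaches $i$ without first visiting $j$. It contains $i$, and does not depend on $f(i)$ or $f(j)$. Write $m(V)=\sum_{y\in V}m(y)$ and $b_{ij}=\min\{1,m(V_{ij})\}$.

Condition on all values of $f$ other than $f(i)$ and $f(j)$. If $i$ and $j$ lie on different cycles, then $f(i)\in V_{ij}$ and $f(j)\in V_{ji}$. If they lie on the same cycle, then $f(i)\in V_{ji}$ and $f(j)\in V_{ij}$. So both are cyclic with conditional probability at most $2b_{ij}b_{ji}$.

On the other hand, $p(i,y)p(j,y)$ is the conditional probability that $f(i)=f(j)=y$. The event $|f^{-1}(y)\setminus\{i,j\}|\le9$ is determined by the conditioning. Consequently

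$$\Gamma\le2\,\mathrm E\sum_{y:\,|f^{-1}(y)|\le11}\ \sum_{\substack{i,j\in f^{-1}(y)\\ i\ne j}}b_{ij}b_{ji}.\tag{5}$$

*Step 4: a bound for every mapping.* Delete the edges of all cycles, leaving a forest rooted at $\mathcal C$. Let $V_y$ be the subtree consisting of $y$ and its descendants. If $j\notin\mathcal C$ then $V_{ji}\subseteq V_j$.

A pair in (5) has at most one cyclic member. If it has one, the other member is a child of a root and determines the unordered pair. The subtrees of these children are disjoint, so such pairs contribute at most $2\Lambda$ to the double sum.

The remaining pairs are siblings in the forest. Let $g(t)=1-e^{-t}$ and $g_y=g(m(V_y))$, and put
$$\Delta_y=m(y)+\sum_{k\text{ a child of }y}g_k-g_y .$$
We have $g(t)\le t$ and $g(s+t)=g(s)+g(t)-g(s)g(t)$. It follows that $\Delta_y\ge0$, and that $\Delta_y\ge g_ig_j$ for any two distinct children $i,j$ of $y$. By telescoping, $\sum_y\Delta_y\le\Lambda$.

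Since $\min\{1,t\}\le g(t)/(1-e^{-1})$, each such pair has $b_{ij}b_{ji}\le2.6\,\Delta_y$. Each $y$ in (5) has at most $110$ ordered pairs of children. Thus $\Gamma\le2(2+286)\Lambda=576\Lambda$, and (4) gives $\mathrm E(C)^2\le2320\,S\Lambda$. ∎

### 3.3 Lower bounds

Theorem 4 bounds orbits from above, but it also bounds cycles from below. To close a cycle of length at most $r$, the orbit must jump to one of its last $r$ states. At each step this has conditional probability at most $r/w$, so for every real $r>0$,

$$\Pr(\ell(i)\le r)\le\sum_{t\ge0}\Pr(\tau(i)>t)\,\frac rw=\frac{r\,\mathrm E(\tau(i))}{w}.\tag{6}$$

Our examples use a fixed division of the states into $\lfloor S/w\rfloor$ *blocks*, each of size at least $w$ and less than $2w$.

**Theorem 6.** For each $\epsilon\in(0,1)$ there is $c>0$, depending only on $\epsilon$, with the following property. Suppose rewards are random and the noise consists of restarts with $\delta\le1/D$. Then every method of size $X$ has $L\ge(1-\epsilon)A$ with probability at least $1-\epsilon$:

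* **(a)** for every prior of width $w$ and every $\sigma$, if $X\le c\,w/\sqrt S$;
* **(b)** for some prior of width $w$ and uniform $\sigma$, if $X\le c\,S/\sqrt w$;
* **(c)** for some prior of width $w$ and every $\sigma$, if $X\le c\,(\sqrt S+S/w)$.

*Proof.* By Lemma 2 it suffices to show, for small $c$, that $\mathrm E(\Psi_X)\le K\sqrt c$ in each case. Decomposing at the last restart gives
$$\psi=\sum_i\sigma_i\psi^{(i)},\qquad\psi^{(i)}_y=\sum_{t\ge0}\delta(1-\delta)^tI_{\{f^t(i)=y\}}.$$
Successive visits of the orbit to any one state are $\ell(i)$ steps apart. Using $(1-\delta)^\ell\le1/(1+\delta\ell)$, we obtain

$$\psi^{(i)}_y\le\frac{\delta}{1-(1-\delta)^{\ell(i)}}\le\delta+\frac1{\ell(i)}.\tag{7}$$

(a) Since $1\le X\le cw/\sqrt S$, we have $w\ge\sqrt S$ and $D\le2\sqrt S$. Separate the starting states according to whether $\ell(i)\le r$. By (6), (7) and Theorem 4,
$$\mathrm E(\Psi_X)\le\frac{Kr\sqrt S}{w}+X\delta+\frac Xr .$$
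Here $X\delta\le c$. Take $r=\sqrt c\,w/\sqrt S$.

(b) Let $f(i)$ be uniform on the block containing $i$. Theorem 4, applied within a block, gives $\mathrm E(\tau(i))\le K\sqrt w$. A state receives mass only from starting states in its own block, and these have total $\sigma$-mass at most $2w/S$. Hence
$$\mathrm E(\Psi_X)\le\frac{Kr}{\sqrt w}+\frac{2wX}{S}\Big(\delta+\frac1r\Big).$$
Take $r=\sqrt{cw}$ and use $\delta\le1/\sqrt w$.

(c) If $w\ge\sqrt S$, take the uniform prior and apply the estimate in (a) with width $S$ and with $2c$ in place of $c$. Otherwise arrange the blocks in a ring, and let $f(i)$ be uniform on the block after that of $i$. Every cycle then has length at least $\lfloor S/w\rfloor\ge D/4$. By (7), $\Psi_X\le5X/D\le5c$. ∎

The priors in (b) and (c) also show that the orders $S/\sqrt w$ and $\sqrt S+S/w$ in Theorems 5 and 4 cannot be reduced.

### 3.4 Matching upper bounds

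**Theorem 7.** Fix $\epsilon\in(0,1)$, $A$, $\gamma$ and $R_{\mathrm m}$. There is $K_\epsilon$, depending only on these, such that the frequency partition has $L\le\epsilon$ with probability at least $1-\epsilon$:

* **(a)** for some prior of width $w$ (depending on $\epsilon$), with restarts at one fixed state, if $\delta\le1/(K_\epsilon D)$ and $X\ge K_\epsilon(1+w/\sqrt S)$;
* **(b)** for every prior of width $w$ and arbitrary $P_2$, which may depend on $f$, if $\delta\le1/(K_\epsilon D\ln S)$ and $X\ge K_\epsilon S/\sqrt w$;
* **(c)** for every prior of width $w$, with restarts at one fixed state, if $X\ge K_\epsilon(\sqrt S+S/w)$.

The same holds for PASA partitions if $\vartheta\le1/(K_\epsilon S)$ and $X-B$ is at least $\lceil\log_2S\rceil$ times the stated bound on $X$.

*Proof.* Choose $\beta>0$ so that the bound in Lemma 1 is at most $\epsilon$. In each case we need, with probability at least $1-\epsilon$, a set of the stated order of size with mass at least $1-\beta$.

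(c) The distribution $\psi$ is supported on the orbit of the restart state. Apply Theorem 4 and Markov's inequality.

(b) By Theorem 5, $C\le168S/(\epsilon\sqrt w)$ with probability at least $1-\epsilon/2$. By Theorem 4 and a union bound, $h=\max_i\tau(i)$ is at most $KD\ln(4S/\epsilon)$ with probability at least $1-\epsilon/2$. Start the agent from $\psi$. With probability at least $1-2\delta h$ its next $h$ steps all follow $f$, and it is then in $\mathcal C$. So $\psi(\mathcal C)\ge1-2\delta h\ge1-\beta$ when $K_\epsilon$ is large.

(a) Let $i$ be the restart state. The cycle it reaches has mass at least $1-\delta\tau(i)$. By Theorem 4 this is at least $1-\beta$ with probability at least $1-\epsilon/2$, when $K_\epsilon$ is large. It remains to find a prior under which $\ell(i)=O_\epsilon(1+w/\sqrt S)$ with probability at least $1-\epsilon/2$.

A prior of larger width also has width $w$, so we may assume $w\ge\sqrt S$. Let $\eta=(\epsilon/260)^2$. If $w>\eta^2S$, the uniform prior works by Theorem 4. Otherwise put $q=\lfloor w/(\eta\sqrt S)\rfloor$, so that $2\le q\le\sqrt w$. With probability $1/q$ let $f(j)$ be uniform on all states, which we call a *jump*. Otherwise let it be uniform on the block of $j$. This prior has width $w$.

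In $q$ consecutive steps the corresponding chain makes no jump with probability at least $1/4$. It then takes $q$ independent uniform values in one block. Two of these coincide with probability at least $1-e^{-q(q-1)/(4w)}\ge q^2/(16w)$. Hence
$$\mathrm E(\tau(i))\le64w/q\le128\,\eta\sqrt S .$$

Set $t=\sqrt{\eta S}$ and $r=q\ln(1/\eta)$. If $\ell(i)>r$, then one of three events occurs.

1. There is no repetition by time $t$. This has probability at most $128\sqrt\eta$.
2. Two positions up to time $t$, separated by a jump, coincide. The later one is uniform and independent of the earlier one, so this has probability at most $t^2/S=\eta$.
3. Two positions up to time $t$, more than $r$ steps apart and not separated by a jump, coincide. This has probability at most $(t/w)\sum_{k>r}(1-1/q)^k\le tq\eta/w\le\sqrt\eta$.

These sum to at most $130\sqrt\eta=\epsilon/2$, and $r\le\eta^{-1}\ln(1/\eta)\,w/\sqrt S$. ∎

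## 4 Discussion

Under the uniform prior, Theorems 6 and 7 show that the right architecture size is $\Theta(\sqrt S)$. Both logarithms in [1] can be removed by using the frequency partition, and no unsupervised linear method can improve the order further. Consulting rewards when choosing which cells to halve does not help either. Some restriction on supervision is unavoidable in such a statement, since the single basis function $Q^\pi$ has zero error.

The extension to other priors depends on the noise. With arbitrary small noise, an $O(\sqrt S)$ guarantee holds for all priors of width $w$ only when $w$ is proportional to $S$. With restarts at one state, it holds exactly when $w=\Omega(\sqrt S)$. At $w=\sqrt S$, for example, the two worst cases are $S^{3/4}$ and $S^{1/2}$.

Independence cannot be dropped. If $f$ is a uniformly random permutation, every successor is still uniformly distributed. Under uniform restarts, however, $\Psi_X=X/S$, and Lemma 2 forces $X=\Omega(S)$.

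We have not optimised the constants, nor determined whether PASA itself needs its remaining factor $\log_2S$. Our results also concern a policy fixed before the environment is drawn. Policy improvement makes the successors dependent, and would require a different argument.
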